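# Sharp Phase Transitions for Correlated Total Variation under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated total variation (CTV) is the sum of the nuclear norms of the gradient maps of a matrix. We determine how many Gaussian measurements it needs to recover a given rank-$r$ matrix exactly. We use periodic differences and assume that the gradient maps also have rank $r$. No incoherence is assumed. The key quantity is the *curvature* $\kappa$, the squared norm of the smallest subgradient of CTV at the matrix. For $N\times N\times s$ data with $N\gg s^{2/3}$, we give a formula for the threshold that is asymptotically exact at every rank $r<s$. For $r\ll s$ it becomes $N^2\big(r+\frac{\kappa}{12\pi}\log\frac sr\big)$. For $n\times n$ images with $r\le n/2$, the threshold is $r(2n-r)-1+\Theta\big((\kappa n^2)^{2/3}\big)$. Thus, as $n$ grows, a fixed smooth low-rank image is recovered essentially at its number of degrees of freedom, a third of what the nuclear norm needs, while the indicator of a rectangle requires order $n^{4/3}$ measurements. For arbitrary rank-preserving row and column operators, we determine the excess over the degrees of freedom up to factors that depend only on the number of operators.

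## 1 Introduction

Hyperspectral images and videos are often both low-rank (**L**) and locally smooth (**LSS**). Peng, Wang, Zhang, Wang and Meng [1] proposed to express both priors by one convex regularizer, the correlated total variation. Their experiments show a much larger recovery region than that of the nuclear norm. The regularizer has since been applied to completion [2], [3] and to compressive sensing [4].

The available theory does not explain this gain. The guarantee stated in [1] has the same form as the one for principal component pursuit [5], and [1] asks for a tight description of the recoverable rank. Sufficient conditions alone cannot show whether fusing the priors helps, for which matrices, or by how much. That requires locating the phase transition.

We locate it for Gaussian measurements, the standard model for comparing convex regularizers [6], [7], [9]. Differences are periodic. In the first three results below, the operators are assumed to preserve the rank of the unknown matrix, as in [1].

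1. For the three-dimensional regularizer 3DCTV on $N\times N\times s$ data with $N\gg s^{2/3}$, we find the threshold of every such matrix up to a factor $1+o(1)$. At rank $r\ll s$, its ratio to the nuclear norm threshold is asymptotic to $\frac12+\frac{\kappa}{24\pi r}\log\frac sr$. We also obtain a closed form in a regime with a long third mode (Theorem 1).

2. For $n\times n$ images of rank at most $n/2$, we show that the excess over the degrees of freedom follows the law $(\kappa n^2)^{2/3}$. The constant is universal when $r^3/n^2\ll\kappa\ll n$ (Theorem 2). CTV can therefore reach the information limit, and it can also be polynomially worse than both of the regularizers that it fuses.

3. For any fixed number of row and column operators, including filters and graph gradients, we determine the excess up to constant factors by an effective resistance formula (Theorem 3).

4. For square images, we prove a uniform and stable error bound. On the CTV unit ball, its rate is optimal among all linear measurement maps and all decoders (Theorem 4).

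Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces the curvature. Section 5 states the theorems, Section 6 applies them, and Section 7 concludes. Complete proofs are in the supplementary material at the end.

## 2 Related Work

### 2.1 Phase Transitions of Low-Rank Recovery

Chandrasekaran et al. [6] bounded the number of Gaussian measurements through the descent cone of the regularizer. Amelunxen et al. [7] showed that the statistical dimension of this cone marks a sharp transition. For the nuclear norm, this dimension depends only on the rank and the matrix size, and it can be computed by thresholding singular values [7], [8]. That computation uses orthogonal invariance, which CTV lacks. Oymak et al. [9] showed that adding norms for different structures generally gives no order-wise gain over the best single norm.

### 2.2 Recovery with Local Smoothness

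In two dimensions, total variation (TV) needs a number of measurements proportional to the gradient sparsity, up to logarithms [10], [11]. In one dimension, Cai and Xu [11] found a square-root obstruction to uniform recovery. This is the closest precedent for our polynomial lower bounds. Genzel, Kutyniok and März [12] showed that sparsity alone does not predict the performance of $\ell_1$-analysis methods.

For CTV and its variants, [1]–[3] state sufficient conditions for decomposition and completion, and Liu et al. [4] give an error bound for compressive sensing. We know of no earlier determination of the Gaussian threshold.

Our Lemma 1 is a version of the recipe in [7], whose accuracy in other settings is studied in [13], [14]. Discarding the worst directions and paying a tail sum for the others also occurs for random sections of ellipsoids [15]. Our upper bounds rely on the random matrix estimates of [16], [17].

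## 3 Notations and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. The letters $c,C$ denote positive absolute constants. The notation $x\asymp y$ means $cy\le x\le Cy$, and $x\sim y$ means $x/y\to1$. A matrix $G$ always has independent $\mathcal N(0,1)$ entries.

For $X\in\mathbb R^{n_1\times n_2}$, let
$$R(X)=\sum_{a=1}^q\|\nabla_aX\|_* .$$
Each $\nabla_a$ is either a *left* operator $X\mapsto D_aX$ or a *right* operator $X\mapsto XD_a^T$, where $D_a$ is a real matrix. There are two main cases.

* **3DCTV.** Here $X$ is the $N^2\times s$ unfolding of an $N\times N\times s$ array. The periodic spatial differences $\nabla_1,\nabla_2$ act on the left, and the periodic spectral difference $\nabla_3$ acts on the right.
* **Image CTV.** Here $X$ is $n\times n$ and $R(X)=\|DX\|_*+\|XD^T\|_*$, where $D$ is the periodic difference.

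The singular values of the periodic difference on $n$ points, in increasing order, satisfy
$$\frac{2(i-1)}n\le\sigma_i=2\sin\frac{\pi\lfloor i/2\rfloor}{n}\le\frac{\pi i}n. \tag{1}$$

Let $\Phi:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. We say that $X_0$ is *recovered* if it is the unique solution of
$$\min_X R(X)\quad\text{s.t.}\quad\Phi X=\Phi X_0 .$$
When $R(X_0)>0$, the statistical dimension of the descent cone at $X_0$ is
$$\delta=\mathbb E\inf_{t\ge0}\operatorname{dist}^2\big(G,\,t\,\partial R(X_0)\big).$$
Put $p(u)=4\exp\big(-u^2/(8\delta+8u)\big)$. By [7, Theorem 7.1], recovery has probability at least $1-p(u)$ if $m\ge\delta+u$, and at most $p(u)$ if $m\le\delta-u$. We therefore call $\delta$ the *threshold* of $X_0$. The transition has width $O(\sqrt\delta)$.

## 4 The Curvature of a Matrix

Except in Theorem 4, we assume that $1\le r<\min(n_1,n_2)$ and
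$$\operatorname{rank}(\nabla_aX_0)=\operatorname{rank}(X_0)=r\quad\text{for all }a. \tag{A}$$
Take compact singular value decompositions $X_0=U\Sigma V^T$ and $\nabla_aX_0=U_a\Sigma_aV_a^T$. Define
$$E_a=\nabla_a^T(U_aV_a^T),\qquad E=\sum_aE_a,\qquad\kappa=\|E\|_F^2,\qquad d_0=r(n_1+n_2-r).$$
The matrix $E$ is the subgradient of $R$ at $X_0$ of least norm. It plays the role that $-\operatorname{div}(\nabla f/|\nabla f|)$ plays for TV, so we call $\kappa$ the *curvature*. It is positive because $\langle E,X_0\rangle=R(X_0)$. Difference operators have norm at most 2, so $\kappa\le36r$ for 3DCTV and $\kappa\le16r$ for images.

The number $d_0$ counts the degrees of freedom. If $m<d_0$, the implicit function theorem shows that, almost surely, other rank-$r$ matrices near $X_0$ have the same measurements.

We also need the spectra that remain after the directions of $X_0$ are removed. Let $U_\perp,V_\perp$ be orthonormal complements of $U,V$, and put
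$$\tilde D_a=(I-U_aU_a^T)D_aU_\perp\ \ (a\text{ left}),\qquad\tilde D_a=(I-V_aV_a^T)D_aV_\perp\ \ (a\text{ right}).$$
Let $\alpha_1\le\dots\le\alpha_{n_1-r}$ be the square roots of the eigenvalues of $\sum_{\rm left}\tilde D_a^T\tilde D_a$. Define $\beta_1\le\dots\le\beta_{n_2-r}$ in the same way from the right operators.

## 5 Recovery Thresholds of CTV

### 5.1 Main Theorems

For $\xi\in\mathbb Z_N^2$ and $a=1,2$, let $\lambda_a(\xi)=2|\sin(\pi\xi_a/N)|$. Define
$$\varphi_N(b,\tau)=\sup_{x_1,x_2,x_3>0}\Big\{\frac1{N^2}\sum_\xi\Big(1+\frac{\lambda_1(\xi)^2}{x_1}+\frac{\lambda_2(\xi)^2}{x_2}+\frac{b^2}{x_3}\Big)^{-1}-\tau(x_1+x_2+x_3)\Big\}.$$
This is a deterministic concave maximization in three variables.

**Theorem 1 (3DCTV).** *Consider any sequence of $N\times N\times s$ problems satisfying (A).*

*(a) If $N/s^{2/3}\to\infty$, then*
$$\delta\sim N^2\Big(r+\min_{\tau\ge0}\Big\{\kappa\tau+\sum_{j=1}^{s-r}\varphi_N(\beta_j,\tau)\Big\}\Big). \tag{2}$$

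*(b) If $N/s^{2/3}\to\infty$ and $r/s\to0$, then*
$$\delta\sim N^2\Big(r+\frac{\kappa}{12\pi}\log\frac sr\Big).$$

*(c) Put $m_c=\kappa^{3/4}N^{1/2}s/(3\sqrt{2\pi})$. If $m_c/(rN^2\log N+rs)\to\infty$, then $\delta\sim m_c$.*

Part (a) includes ranks proportional to $s$. Part (c) applies, for example, when $\kappa\asymp r\asymp1$ and $s\gg N^{3/2}\log N$.

**Theorem 2 (images).** *Let $X_0$ be $n\times n$, satisfy (A) for image CTV, and have $r\le n/2$. Then $r^3/n^2\le\kappa\le16r$ and*
$$\delta-d_0+1\asymp(\kappa n^2)^{2/3}.$$
*Moreover, there is a universal constant $c_*\in(0,\infty)$ such that $\delta-d_0\sim c_*(\kappa n^2)^{2/3}$ whenever $\kappa n^2/r^3\to\infty$ and $\kappa/n\to0$.*

For a set $S$ of index pairs, delete the entries in $S$ from the array $1/(\alpha_i^2+\beta_j^2)$, where $1/0=\infty$. Let $\operatorname{Res}(S)$ be the largest remaining row or column sum. The name comes from electrical networks. If the $\beta_j^2$ are the Laplacian eigenvalues of a graph, and each vertex is grounded through conductance $\alpha^2$, then $\sum_j1/(\alpha^2+\beta_j^2)$ is the sum of the effective resistances to ground.

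**Theorem 3 (arbitrary operators).** *For any $q$ left or right operators and any $X_0$ satisfying (A), put*
$$\mathcal E=\min_S\big\{|S|+\kappa\operatorname{Res}(S)\big\}.$$
*Then*
$$\frac cq(\mathcal E+1)\le\delta-d_0+1\le C(\mathcal E+1).$$

For the last result, let $R_r(X)$ be the sum, over both gradient maps of an image $X$, of all singular values after the $r$ largest. Thus $R_0=R$.

**Theorem 4 (uniform recovery of images).** *Consider image CTV, and let $C\le m<n^2$. With probability at least $1-e^{-cm}$, the following holds for all $X_0$, all integers $r\ge0$ with $m\ge Cr^{2/3}n^{4/3}$, and all $y,\eta$ with $\|y-\Phi X_0\|_2\le\eta$. Every minimizer $\hat X$ of $R(X)$ subject to $\|y-\Phi X\|_2\le\eta$ satisfies*
$$\|\hat X-X_0\|_F\le C\big(nm^{-3/4}R_r(X_0)+\eta/\sqrt m\big).$$
*Conversely, for any linear map with $1\le m<n^2$ noiseless measurements and any decoder, some $X_0$ with $R(X_0)\le1$ has error at least $cnm^{-3/4}$.*

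### 5.2 Flow of the Proof

The threshold measures how well a Gaussian matrix can be approximated by $\sum_a\nabla_a^TW_a$ with small spectral norms $\|W_a\|$. We first split off the tangent space at $X_0$. This contributes $d_0$ and puts the price $\kappa$ on $\max_a\|W_a\|^2$.

We then compare the remaining problem with a deterministic one. The optimal $W_a$ are nonlinear functions of $G$, but their entrywise correlations with $G$ form arrays $w_a$ with bounded rows and columns. This gives the lower bounds. Conversely, such arrays give linear choices $w_a\circ G$, whose spectral norm is essentially the largest row norm plus the largest column norm.

The two bounds agree up to constants in general, and to first order when either rows or columns dominate. For images neither dominates, and we obtain $c_*$ by a separate limiting argument.

## 6 Applications

### 6.1 Hyperspectral Data

In the regime of Theorem 1(b), the nuclear norm has threshold $(2+o(1))rN^2$, by the remark in Supplement B. Hence
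$$\frac{\delta_{\rm 3DCTV}}{\delta_{\rm nuclear}}\sim\frac12+\frac{\kappa}{24\pi r}\log\frac sr .$$
To first order, 3DCTV is the better regularizer when $\kappa\log(s/r)<12\pi r$, and the worse one when the inequality is reversed. It satisfies $\delta\sim d_0$ if and only if $\kappa\log(s/r)=o(r)$.

### 6.2 Smooth and Piecewise Constant Images

Let $X_0(i,j)=\sum_{l\le r}f_l(i/n)g_l(j/n)$, where the $f_l,g_l$ are fixed $1$-periodic $C^2$ functions. Suppose that each of the families $(f_l')$ and $(g_l')$ is linearly independent. For large $n$, (A) holds and $\|D^TU_1\|+\|D^TV_2\|=O(1/n)$. Thus $\kappa=O(n^{-2})$, and Theorem 2 gives $\delta=d_0+O(1)$. The nuclear norm needs $(3+o(1))d_0$ measurements.

Now let $X_0$ be the indicator of a rectangle with side lengths between $2$ and $n-2$. Then $r=1$ and $\|E_1\|_F^2=\|E_2\|_F^2=2$. Since $\langle E_1,E_2\rangle\ge0$ (Supplement D), we have $\kappa\asymp1$ and $\delta\asymp n^{4/3}$. The nuclear norm needs $O(n)$ measurements for this image [6], and TV needs $n$ times a power of $\log n$ [11]. So sparse gradients are not the kind of smoothness that CTV rewards in exact recovery.

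## 7 Conclusion

Under Gaussian measurements and assumption (A), the cost of CTV beyond the degrees of freedom is governed by the curvature of the matrix and the spectra of the operators. This gives exact first-order thresholds for 3DCTV in two regimes, and a two-thirds power law for images.

We have not computed $c_*$. Between the regimes of Theorem 1, we know the threshold only up to constants, through Theorem 3. Our theorems make no claim about the entrywise corruption model of [1].

## Supplementary Material

### A. Tools

For an array $w$, let $\operatorname{row}(w)$ and $\operatorname{col}(w)$ be the largest Euclidean norms of a row and of a column. Let $\|w\|_\infty$ be the largest absolute entry. For a tuple $w=(w_a)$, we also maximize over $a$. We use Gaussian concentration for Lipschitz functions, together with three published results.

**(T1)** [16, Theorem 3.1]. For $0<\varepsilon\le1/2$ and an array $w$ with $n_1$ rows,
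$$\mathbb E\|w\circ G\|\le(1+\varepsilon)\big(\operatorname{row}(w)+\operatorname{col}(w)\big)+C_\varepsilon\|w\|_\infty\sqrt{\log(2n_1)}.$$
The map $G\mapsto\|w\circ G\|$ is $\|w\|_\infty$-Lipschitz. So, after enlarging $C_\varepsilon$, the same bound holds for $(\mathbb E\max_{a\le3}\|w_a\circ G\|^2)^{1/2}$.

**(T2)** [17, Theorem 1.1]. Let $Y$ be a symmetric matrix with independent centered Gaussian entries of standard deviations $b_{ij}$. Let $b_1^*\ge b_2^*\ge\cdots$ be the sorted row maxima of $b$. Then
$$\mathbb E\|Y\|\le C\Big(\operatorname{row}(b)+\max_ib_i^*\sqrt{\log(i+1)}\Big).$$
We use the following consequence:
$$\operatorname{row}(w),\operatorname{col}(w)\le t,\quad w_{ij}^2\le\frac{2t^2}{\max(i,j)}\quad\Longrightarrow\quad\mathbb E\|w\circ G\|^2\le Ct^2. \tag{3}$$
To obtain it, apply (T2) to the symmetric dilation of $w\circ G$, for which $b_i^*\le2t/\sqrt i$, and then use concentration.

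**(T3)** [18]. For a subset $\mathcal H$ of the unit sphere, with probability at least $1-e^{-u^2/2}$,
$$\inf_{H\in\mathcal H}\|\Phi H\|_2\ge\sqrt{m-1}-\mathbb E\sup_{H\in\mathcal H}\langle G,H\rangle-u.$$

### B. Three Lemmas

Let $T=\{UA+BV^T\}$ be the tangent space at $X_0$, which has dimension $d_0$. The subdifferential formula for the nuclear norm gives $\partial R(X_0)=E+\mathcal K$, where
$$\mathcal K=\Big\{\sum_a\nabla_a^TW_a:\ U_a^TW_a=0,\ W_aV_a=0,\ \|W_a\|\le1\Big\}.$$
For a left operator, (A) implies $\operatorname{span}V_a=\operatorname{span}V$ and $\operatorname{span}U_a=\operatorname{span}(D_aU)$. The transposed statements hold for right operators. Consequently $E\in T$ and $\mathcal K\subset T^\perp$.

Let $G^\perp$ be the projection of $G$ onto $T^\perp$, and set
$$\rho(t)=\operatorname{dist}(G^\perp,t\mathcal K),\qquad M=\inf_{t\ge0}\{\kappa t^2+\mathbb E\rho(t)^2\}.$$

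**Lemma 1.** *We have*
$$\delta-d_0\le\mathbb E\inf_{t\ge0}\{\kappa t^2+\rho(t)^2\}\le M, \tag{4}$$
$$\delta-d_0+1\ge\max\Big\{\tfrac12,\ M-C\sqrt{M\log(2+M)}\Big\}. \tag{5}$$
*In particular, $\delta-d_0+1\asymp M+1$.*

*Proof.* The variable $g=\langle G,E\rangle/\sqrt\kappa$ is standard normal and independent of $G^\perp$. By orthogonality,
$$\delta=d_0-1+\mathbb E\inf_{t\ge0}J(t)^2,\qquad J(t)^2=(g-t\sqrt\kappa)^2+\rho(t)^2 .$$
Choose $t$ to minimize $\kappa t^2+\rho(t)^2$. This choice depends only on $G^\perp$, so averaging over $g$ proves (4). Also $J(t)^2\ge\min(g,0)^2$, which has mean $1/2$.

For the other bound, let $t_l=l/\sqrt\kappa$ for $0\le l\le\lceil\sqrt M\rceil$, and put
$$Z=\max_l\big|\rho(t_l)-(\mathbb E\rho(t_l)^2)^{1/2}\big|.$$
Each $\rho(t_l)$ is 1-Lipschitz in $G$, so $\mathbb EZ\le C\sqrt{\log(2+M)}$. The function $\rho$ is nonincreasing. Thus for $t_{l-1}\le t\le t_l$,
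$$J(t)\ge\big(l^2+\mathbb E\rho(t_l)^2\big)^{1/2}-1-|g|-Z\ge\sqrt M-1-|g|-Z .$$
Beyond the last grid point, $J(t)\ge\sqrt M-|g|$. Taking expectations and using Jensen's inequality proves (5). ∎

**Lemma 2.** *Let $\lambda_a$ be deterministic arrays, and let $W_a$ be random matrices with $\|W_a\|\le t$. Then there are deterministic arrays $w_a$ with $\operatorname{row}(w),\operatorname{col}(w)\le t$ and*
$$\mathbb E\Big\|G-\sum_a\lambda_a\circ W_a\Big\|_F^2\ge e(w):=\Big\|\mathbf 1-\sum_a\lambda_a\circ w_a\Big\|_F^2,$$
*where $\mathbf 1$ is the array of ones.*

*Proof.* Put $w_a(i,j)=\mathbb E[G_{ij}W_a(i,j)]$. For any random variable $Y$, we have $(\mathbb E\,G_{ij}Y)^2\le\mathbb EY^2$. Take $Y=W_a(i,j)$ and sum along a row or a column to get the norm bounds. Take $Y$ to be the $(i,j)$ entry of $G-\sum_a\lambda_a\circ W_a$ and sum over all entries to get the last claim. ∎

Identify $T^\perp$ with $\mathbb R^{(n_1-r)\times(n_2-r)}$ through the eigenbases that define $\alpha$ and $\beta$. Let
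$$\mathcal K_0=\{\operatorname{diag}(\alpha)W+W'\operatorname{diag}(\beta):\ \|W\|,\|W'\|\le1\}.$$

**Lemma 3.** *We have $\mathcal K_0\subset\mathcal K\subset\sqrt q\,\mathcal K_0$, and $\mathcal K=\mathcal K_0$ if each side has one operator. If the only right operator is the periodic difference on $n_2$ points, then*
$$\sigma_j\le\beta_j\le\sigma_{j+r}. \tag{6}$$
*The corresponding statement holds for $\alpha$.*

*Proof.* In these coordinates, $\mathcal K$ consists of the sums $\sum_{\rm left}\tilde D_a^TW_a+\sum_{\rm right}W_a\tilde D_a$ with $\|W_a\|\le1$ and no other constraint. Stack the left matrices $\tilde D_a$, and write the stack in polar form as $Q\operatorname{diag}(\alpha)$. Given $W$, the blocks of $QW$ are admissible and produce $\operatorname{diag}(\alpha)W$. Conversely, a stack of $q'$ contractions has norm at most $\sqrt{q'}$. The right side is treated in the same way. This proves the statements about $\mathcal K_0$.

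The eigenvalues of $D^T(I-V_aV_a^T)D$ are $r$ zeros followed by the $\beta_j^2$. This matrix is $D^TD$ minus a positive semidefinite matrix of rank at most $r$. Eigenvalue interlacing gives (6). ∎

*Remark (the nuclear norm).* For $R=\|\cdot\|_*$, we have $\kappa=r$, and $\mathcal K$ is the spectral unit ball of $T^\perp$. Hence $\delta-d_0\le r\,\mathbb E\|G^\perp\|^2$ by (4). Lemma 2 gives
$$M\ge\min_t\big\{rt^2+(n_2-r)(\sqrt{n_1-r}-t)_+^2\big\}=\frac{r(n_1-r)(n_2-r)}{n_2}.$$
So $\delta\sim2rn_1$ when $r\ll n_2\ll n_1$. For $n\times n$ matrices of fixed rank, the quarter-circle law shows that $\mathbb E\rho(t)^2$ has order $n^2$ when $t\le(2-\varepsilon)\sqrt n$. Therefore $\delta\sim6rn$. These familiar values were used in Section 6.

### C. Proof of Theorem 3

*Lower bound.* Fix $t$, and apply Lemmas 2 and 3 to the point of $t\mathcal K$ nearest to $G^\perp$. We obtain arrays $w,w'$ whose rows and columns have norm at most $\sqrt q\,t$, with
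$$\sum_{i,j}(1-\alpha_iw_{ij}-\beta_jw'_{ij})^2\le\mathbb E\rho(t)^2.$$
Let $S$ be the set of pairs at which the summand exceeds $1/4$. Then $|S|\le4\mathbb E\rho(t)^2$. Outside $S$, Cauchy–Schwarz gives
$$\frac1{\alpha_i^2+\beta_j^2}\le4\big(w_{ij}^2+w_{ij}'^2\big),$$
so $\operatorname{Res}(S)\le8qt^2$. Therefore $\mathcal E\le8qM$, and Lemma 1 gives the lower bound.

*Upper bound.* Take an optimal $S$ and put $t^2=\operatorname{Res}(S)$. Suppose that $S$ has $k_i$ elements in row $i$ and $l_j$ elements in column $j$. The array $h_{ij}=1/(\alpha_i^2+\beta_j^2)$ is nonincreasing in each index. Hence
$$\sum_{j>k_i}h_{ij}\le t^2,\qquad\sum_{i>l_j}h_{ij}\le t^2 .$$
Let $S'=\{(i,j):j\le2k_i\text{ or }i\le2l_j\}$, so that $|S'|\le4|S|$. Outside $S'$, monotonicity gives $h_{ij}\le2t^2/\max(i,j)$.

Put $w_{ij}=\alpha_ih_{ij}$ and $w'_{ij}=\beta_jh_{ij}$ outside $S'$, and set both to zero on $S'$. Both arrays satisfy the hypotheses of (3). The matrix
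$$\operatorname{diag}(\alpha)(w\circ G^\perp)+(w'\circ G^\perp)\operatorname{diag}(\beta)$$
equals $G^\perp$ outside $S'$ and vanishes on $S'$. By (4) and Lemma 3, $\delta-d_0\le4|S|+C\kappa t^2$. ∎

### D. Proofs of Theorems 2 and 4

We first record a decomposition. Suppose that $\alpha_i,\beta_i\ge\sigma_i$, and let $P\ge1$ be an integer. Outside the block $i,j\le P$, (1) gives $h_{ij}\le Cn^2/(i^2+j^2)$. Thus the arrays $\alpha_ih_{ij}$ and $\beta_jh_{ij}$, set to zero on this block, satisfy (3) with $t^2=Cn^2/P$. Writing $G_P$ for the restriction of $G$ to the block, we obtain
$$G=G_P+\operatorname{diag}(\alpha)W+W'\operatorname{diag}(\beta),\qquad\mathbb E\max(\|W\|,\|W'\|)^2\le\frac{Cn^2}P. \tag{7}$$

**Proof of Theorem 2.**

*Step 1: the range of $\kappa$.* Put $A=(\Sigma U^TD^TDU\Sigma)^{1/2}$ and $B=(\Sigma V^TD^TDV\Sigma)^{1/2}$. Both are positive definite by (A), and
$$E_1=D^TDU\Sigma A^{-1}V^T,\qquad E_2=UB^{-1}\Sigma V^TD^TD.$$
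It follows that
$$\langle E_1,E_2\rangle=\langle U^TE_1V,U^TE_2V\rangle=\operatorname{tr}(A\Sigma^{-1}B\Sigma^{-1})\ge0 .$$
The columns of $U_1$ are orthogonal to $\ker D^T$. Hence
$$\kappa\ge\|D^TU_1\|_F^2\ge\sum_{i=2}^{r+1}\sigma_i^2\ge\frac{r^3}{n^2}.$$
Set $k=(\kappa n^2)^{1/3}$. Since also $\kappa\le16r$, we have $r\le k\le2n$.

*Step 2: the order.* Apply (7) to $G^\perp$ with $P=\lceil k\rceil$. Then (4) gives $\delta-d_0\le P^2+C\kappa n^2/P\le Ck^2$.

For the lower bound, take $P=\lceil k/4\rceil\le n-r$. By (1) and (6), $h_{ij}\ge cn^2/k^2$ for $i,j\le P$. If $|S|<P^2/2$, some row of this block keeps at least $P/2$ entries. Then $\kappa\operatorname{Res}(S)\ge c\kappa n^2/k=ck^2$. Thus $\mathcal E\ge ck^2$, and Theorem 3 applies.

*Step 3: a limit on a finite window.* Assume from now on that $r\ll k\ll n$. Fix $K\ge1$ and $\tau\ge0$, and put $P=\lfloor Kk\rfloor$ and $t=\tau n/\sqrt k$. Then $\kappa t^2=\tau^2k^2$.

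Let $F_P(t)$ be the expected squared distance from $G_P$ to the compression of $t\mathcal K_0$ to the block. Put $\Gamma=G_P/\sqrt k$ and $\Delta=\operatorname{diag}(\pi i/k)_{i\le P}$. On the block, (1) and (6) show that $(n/k)\operatorname{diag}(\alpha)$ and $(n/k)\operatorname{diag}(\beta)$ differ from $\Delta$ by $o(1)$ in spectral norm. Therefore
$$\frac{F_P(t)}{k^2}=\mathbb E\min_{\|W\|,\|W'\|\le1}\frac1k\|\Gamma-\tau\Delta W-\tau W'\Delta\|_F^2+o(1). \tag{8}$$

We claim that (8) has a limit $f_K(\tau)$ that depends only on $K$ and $\tau$. We approximate the minimizer by polynomials, an idea familiar from free probability (see [21]).

Run projected gradient descent from zero, with a constant step size depending on $K$ and $\tau$. After $j$ steps, the objective error is at most $L\|x_*\|^2/(2j)$, where $L$ is the inverse step size, chosen to bound the Lipschitz constant of the gradient, and $x_*$ is a minimizer [19, Theorem 3.1]. In the norm $k^{-1/2}\|\cdot\|_F$, both $L$ and $\|x_*\|$ are bounded in terms of $K$ and $\tau$. So the error is $O(1/j)$, uniformly in $k$ and $\Gamma$.

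The projection onto the spectral unit ball is $W\mapsto W\psi(W^TW)$, where $\psi(x)=\min(1,x^{-1/2})$ is continuous. The event $\|\Gamma\|\le3\sqrt K$ has probability tending to one. On this event, the Weierstrass theorem shows that, for fixed $j$, the $j$-th iterate is approximated in spectral norm, to any accuracy and uniformly in $k$, by fixed polynomials in $\Gamma,\Gamma^T,\Delta$.

Normalized traces of such polynomials converge in probability to constants. This is the standard convergence of mixed moments of a Gaussian matrix and a bounded diagonal matrix with a limiting spectral distribution [20]. Hence the minimum in (8) converges in probability to a constant. It is bounded by the uniformly integrable variable $\|\Gamma\|_F^2/k$, which proves the claim.

*Step 4: removing the window.* Put $c_K=\inf_\tau\{\tau^2+f_K(\tau)\}$. Compression does not increase distances. So $c_K$ is nondecreasing in $K$, and $\mathbb E\rho(t)^2\ge F_P(t)$. Since $F_P$ is nonincreasing in $t$, convergence on a fine finite grid of values of $\tau$ gives $\liminf M/k^2\ge c_K$.

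For the reverse bound, add the matrices in (7) to an optimal pair on the block, and apply (4). Together with (5), this yields
$$c_K\le\liminf\frac{\delta-d_0}{k^2}\le\limsup\frac{\delta-d_0}{k^2}\le\Big(\sqrt{c_K}+\frac C{\sqrt K}\Big)^2 .$$
Let $K\to\infty$ and put $c_*=\lim_Kc_K$. Step 2 shows that $0<c_*<\infty$. ∎

**Proof of Theorem 4.** In an eigenbasis of $D^TD$, we have $R(H)=\|\operatorname{diag}(\sigma)H\|_*+\|H\operatorname{diag}(\sigma)\|_*$. Let $\mathcal H=\{H:\|H\|_F=1,\ R(H)\le b\}$. By (7) with $\alpha=\beta=\sigma$,
$$\mathbb E\sup_{H\in\mathcal H}\langle G,H\rangle\le P+Cnb/\sqrt P .$$
Take $P=\lfloor\sqrt m/8\rfloor$ and $b=c_1m^{3/4}/n$, with $c_1$ small enough that the right side is at most $\sqrt m/4$. By (T3), with probability at least $1-e^{-m/32}$,
$$\|H\|_F\le R(H)/b+4\|\Phi H\|_2/\sqrt m\quad\text{for all }H. \tag{9}$$

Let $H=\hat X-X_0$, so that $\|\Phi H\|_2\le2\eta$. Following [22], we use Mirsky's inequality $\|Y+Z\|_*\ge\sum_i|s_i(Y)-s_i(Z)|$, where the singular values $s_i$ are in decreasing order. Apply it to each gradient map, and split the sum at $i=r$. Since $R(\hat X)\le R(X_0)$, we get
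$$R(H)\le2R_r(X_0)+2\sum_a\sum_{i\le r}s_i(\nabla_aH)\le2R_r(X_0)+8\sqrt r\|H\|_F .$$
The condition on $m$ ensures $8\sqrt r/b\le1/2$. Substitution in (9) proves the error bound.

For the converse, take $P=\lfloor\sqrt m\rfloor+1\le n$. Since $P^2>m$, the kernel of the measurement map contains some $H\ne0$ supported on the leading $P\times P$ block. This matrix satisfies
$$R(H)\le2\sigma_P\sqrt P\|H\|_F\le Cm^{3/4}\|H\|_F/n.$$
Scale it so that $\|H\|_F=cnm^{-3/4}$ and $R(H)\le1$. The matrices $H$ and $-H$ have the same measurements, so the decoder errs by at least $\|H\|_F$ on one of them. ∎

### E. Proof of Theorem 1

Write $n_1=N^2$. Replacing $D_a$ by $(D_a^TD_a)^{1/2}$ changes none of $R$, $\kappa$ and $\beta$. Use the real Fourier basis on the left, and the eigenbasis defining $\beta$ on $\operatorname{span}V_\perp$.

All arrays below have rows $\xi\in\mathbb Z_N^2$ and columns $j\le s-r$. Put $\lambda_3(\xi,j)=\beta_j$. As in Lemma 3,
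$$\mathcal K=\Big\{\sum_{a=1}^3\lambda_a\circ W_a:\ \|W_a\|\le1,\ U_a^TW_a=0\Big\}.$$
Let $G'=GV_\perp$. For every $Z$ in the span of $\mathcal K$,
$$\|G'-Z\|_F^2=\|U^TG'\|_F^2+\|G^\perp-Z\|_F^2,\qquad\mathbb E\|U^TG'\|_F^2=d_0-rn_1. \tag{10}$$
In every part of the theorem, $d_0\to\infty$. So Lemmas 1 and 2 give
$$\delta\ge(1-o(1))\Big(rn_1+\min_w\big\{e(w)+\kappa\max(\operatorname{row}(w),\operatorname{col}(w))^2\big\}\Big). \tag{11}$$
The next two lemmas supply the matching upper bounds.

**Lemma 4.** *Suppose that $0\le\sum_a\lambda_a\circ w_a\le1$ entrywise and $0<\varepsilon\le1/2$. Then*
$$\delta\le rn_1+\big(\sqrt{e(w)}+\sqrt{3rs}\big)^2+\kappa\Big[(1+\varepsilon)\big(\operatorname{row}(w)+\operatorname{col}(w)\big)+C_\varepsilon\|w\|_\infty\sqrt{\log(2n_1)}\Big]^2 .$$

*Proof.* The conditions $U_a^T(w_a\circ Y)=0$ for $a=1,2,3$ define a subspace of arrays $Y$ of codimension at most $3rs$. Let $\Pi$ be the orthogonal projection onto it. Put $W_a=w_a\circ\Pi G'$, so that $U_a^TW_a=0$. With $u=\sum_a\lambda_a\circ w_a$,
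$$G'-\sum_a\lambda_a\circ W_a=(\mathbf 1-u)\circ G'+u\circ(G'-\Pi G').$$
The root mean square Frobenius norm of this matrix is at most $\sqrt{e(w)}+\sqrt{3rs}$.

Since $\Pi G'=\mathbb E[G'\mid\Pi G']$, Jensen's inequality gives
$$\mathbb E\max_a\|W_a\|^2\le\mathbb E\max_a\|w_a\circ G'\|^2.$$
Now apply (T1), (4) and (10). ∎

**Lemma 5.** *Let $0<\varepsilon\le1/2$ and $1/N\le\theta\le1$. For every $w$, there is a $w'$ satisfying the hypothesis of Lemma 4 such that*
$$e(w')\le e(w)+Cn_1\theta^2(1+s\theta),\qquad\|w'\|_\infty\le\frac1{\varepsilon\theta},$$
$$\operatorname{row}(w')\le\min\Big\{(1+2\varepsilon)\operatorname{row}(w),\ \frac C\varepsilon\sqrt{\theta^{-2}+s/\theta}\Big\},$$
$$\operatorname{col}(w')\le\min\Big\{(1+2\varepsilon)\operatorname{col}(w),\ \frac C\varepsilon\sqrt{n_1\log(2N)}\Big\}.$$

*Proof.* At each entry, let $\Lambda=\max_a\lambda_a$ and make three changes.

1. Replace each $w_a$ by $|w_a|$, and scale down if necessary so that $\sum_a\lambda_aw_a\le1$. Neither the residual nor any norm increases.
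2. Set all $w_a$ to zero where $\Lambda\le\theta$. By (1) and (6), this affects at most $Cn_1\theta^2(1+s\theta)$ entries.
3. Elsewhere, choose $a_*$ with $\lambda_{a_*}=\Lambda$. For each $a$ with $\lambda_a\le\varepsilon\Lambda$, add $\lambda_aw_a/\Lambda$ to $w_{a_*}$ and set $w_a=0$. The residual is unchanged, while $\operatorname{row}$ and $\operatorname{col}$ grow by a factor of at most $1+2\varepsilon$.

Every remaining nonzero entry has $\lambda_aw'_a\le1$ and $\lambda_a>\varepsilon\Lambda$. Thus
$$w_a'\le\frac1{\varepsilon\max(\Lambda,\theta)}.$$
The other bounds follow by summing squares, using (1) and (6). ∎

We also need a duality formula. For vectors $\lambda_a,w_a$ indexed by one row or one column,
$$\min_{\|w_a\|_2\le t}\Big\|\mathbf 1-\sum_a\lambda_a\circ w_a\Big\|_2^2=\sup_{x_a>0}\Big\{\sum_l\Big(1+\sum_a\frac{\lambda_a(l)^2}{x_a}\Big)^{-1}-t^2\sum_ax_a\Big\}. \tag{12}$$
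For $t>0$, this is Lagrange duality, because
$$\min_{w\in\mathbb R^3}\Big\{\Big(1-\sum_a\lambda_aw_a\Big)^2+\sum_ax_aw_a^2\Big\}=\Big(1+\sum_a\frac{\lambda_a^2}{x_a}\Big)^{-1}.$$
For $t=0$, it is immediate.

**Proof of (a).** Put
$$m_*=rn_1+\min_w\{e(w)+\kappa\operatorname{col}(w)^2\}.$$
Applying (12) to each column with $t^2=n_1\tau$ shows that $m_*$ is the right side of (2). By (11), $\delta\ge(1-o(1))m_*$.

Fix $\varepsilon$, and apply Lemma 5 to a minimizer with $\theta=\varepsilon s^{-1/3}$. Eventually $\theta\ge1/N$. The residual increases by at most $C\varepsilon^2n_1$. Since $\kappa\le36r$,
$$rs+\kappa\operatorname{row}(w')^2+\kappa\|w'\|_\infty^2\log(2n_1)\le C_\varepsilon r\big(s^{4/3}+s^{2/3}\log N\big)=o(rn_1).$$
Lemma 4 gives $\delta\le(1+C\varepsilon+o(1))m_*$. Let $\varepsilon\to0$. ∎

**Proof of (b).** Put $L=\log(s/r)$, which tends to infinity, and let $\lambda^2=\lambda_1^2+\lambda_2^2$. For $1/N\le\theta\le1$, comparison with integrals gives
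$$\sum_{\xi:\lambda>\theta}\lambda^{-2}=n_1\Big(\frac{\log(1/\theta)}{2\pi}+O(1)\Big),\qquad\sum_\xi\max(\lambda,\theta)^{-4}\le\frac{Cn_1}{\theta^2}. \tag{13}$$

For the upper bound on $m_*$, take $\theta=(r/(sL))^{1/3}$, which is eventually at least $1/N$. Put $w_a=\lambda_a/(\lambda^2+\beta_j^2)$ where $\max_a\lambda_a>\theta$, and zero elsewhere. Then
$$e(w)\le Cn_1\theta^2(1+s\theta)=o(rn_1).$$
By symmetry, corresponding columns of $w_1$ and $w_2$ have equal norms. Also $w_1^2+w_2^2\le\max(\lambda,\theta)^{-2}$. By (13), their squared norms are at most $(1+o(1))n_1L/(12\pi)$.

With $b=\max(\beta_j,\theta)$, we have $w_3^2\le b^2\max(\lambda,b)^{-4}$. So the columns of $w_3$ have squared norm $O(n_1)$. Therefore
$$m_*\le(1+o(1))\,n_1\Big(r+\frac{\kappa L}{12\pi}\Big).$$

For the lower bound, let $w$ be a minimizer. The upper bound shows that $e(w)\le CrLn_1$. We may assume $\operatorname{col}(w)^2\le Ln_1$, since otherwise the lower bound already holds.

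Now put $\theta=(r/s)^{1/3}$. By (1) and (6), at least $cs\theta$ columns have $\beta_j\le\theta$. In one of them, the residual $z=\mathbf 1-\sum_a\lambda_a\circ w_a$ satisfies
$$\|z\|_2^2\le\frac{CrLn_1}{s\theta}=CLn_1\theta^2 .$$
Let $y(\xi)=\lambda^{-2}$ where $\lambda>L\theta$, and zero elsewhere. By (13),
$$Y:=\sum_\xi y(\xi)\sim\frac{n_1L}{6\pi},\qquad\|y\|_2\le\frac{C\sqrt{n_1}}{L\theta}.$$
By symmetry, $\|\lambda_1\circ y\|_2^2=\|\lambda_2\circ y\|_2^2=Y/2$. Pair the identity $\mathbf 1=\sum_a\lambda_a\circ w_a+z$ with $y$ in the chosen column. This gives
$$Y\le\operatorname{col}(w)\sqrt{2Y}+\big(\theta\operatorname{col}(w)+\|z\|_2\big)\|y\|_2\le\operatorname{col}(w)\sqrt{2Y}+Cn_1 .$$
Hence $\operatorname{col}(w)^2\ge(1-o(1))n_1L/(12\pi)$, which matches the upper bound. ∎

**Proof of (c).** Put $\theta_*=\sqrt{2\pi}\,(\kappa/n_1)^{1/4}$. Then
$$m_c=\frac{\kappa s}{3\theta_*}\asymp n_1s\theta_*^3.$$
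Since $\kappa\le36r$, the hypothesis implies $\theta_*\to0$ and $N\theta_*\to\infty$.

Let $F(t)=\min\{e(w):\operatorname{row}(w)\le t\}$, and write $\theta=s/(4t^2)$. We evaluate $F$ for $\theta\in[\theta_*/2,2\theta_*]$ by applying (12) to each row.

Put $\gamma=1+\lambda_1^2/x_1+\lambda_2^2/x_2$. The terms $(\gamma+\beta_j^2/x_3)^{-1}$ lie in $[0,1]$ and decrease with $\beta_j$. Thus (6) and comparison with an integral give, uniformly in $x$,
$$\sum_j\frac1{\gamma+\beta_j^2/x_3}=\frac s{2\pi}\int_0^{2\pi}\frac{d\omega}{\gamma+(2-2\cos\omega)/x_3}+O(r)=\frac s2\sqrt{\frac{x_3}\gamma}\Big(1+\frac{\gamma x_3}4\Big)^{-1/2}+O(r).$$

First omit the factor $(1+\gamma x_3/4)^{-1/2}$ and the error $O(r)$. The supremum over $x_3$ in (12) is attained at $\gamma x_3=\theta^2$, and it leaves
$$t^2\big(\theta^2/\gamma-x_1-x_2\big).$$
Put $\ell=\lambda_1+\lambda_2$. For fixed $x=x_1+x_2$, the infimum of $\gamma$ is $1+\ell^2/x$. The supremum over $x$ is then $t^2(\theta-\ell)_+^2$.

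Restoring the omitted factor can only lower the value. Evaluation at $\gamma x_3=\theta^2$ shows that the loss is at most $Ct^2\theta^4$. There is no loss when $\ell\ge\theta$, because both suprema are then zero. We sum over $\xi$ and use the Riemann sum approximation
$$\sum_\xi(\theta-\ell)_+^2\sim\frac{n_1}{4\pi^2}\int_{\mathbb R^2}(\theta-|u_1|-|u_2|)_+^2\,du=\frac{n_1\theta^4}{12\pi^2}.$$
Uniformly on the stated interval, this gives
$$\kappa t^2+F(t)=\frac{\kappa s}{4\theta}+\frac{n_1s\theta^3}{48\pi^2}+o(m_c).$$
The main term has its minimum $m_c$ at $\theta_*$. For $\theta<\theta_*/2$, the term $\kappa t^2$ alone exceeds $m_c$. For $\theta>2\theta_*$, monotonicity gives $F(t)\ge(2-o(1))m_c$. Therefore
$$\min_w\{e(w)+\kappa\operatorname{row}(w)^2\}\sim m_c,$$
and (11) gives $\delta\ge(1-o(1))m_c$.

Finally, fix $\varepsilon$ and apply Lemma 5 to a minimizer with $\theta=\varepsilon\theta_*$, which is eventually at least $1/N$. The residual increases by at most $Cn_1+C\varepsilon^3m_c$. Moreover,
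$$rn_1+rs+\kappa\operatorname{col}(w')^2+\kappa\|w'\|_\infty^2\log(2n_1)\le C_\varepsilon r(n_1\log N+s)=o(m_c).$$
Lemma 4 gives $\delta\le(1+C\varepsilon+o(1))m_c$. Let $\varepsilon\to0$. ∎

## References

[1] J. Peng, Y. Wang, H. Zhang, J. Wang, and D. Meng, "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," arXiv:2201.12592, 2022.

[2] H. Wang, J. Peng, W. Qin, J. Wang, and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," arXiv:2302.02155, 2023.

[3] J. Peng, Y. Luo, X. Cao, S. Xu, and D. Meng, "Beyond low-rankness: Guaranteed matrix recovery via modified nuclear norm," arXiv:2507.18327, 2025.

[4] X. Liu, J. Hou, J. Peng, H. Wang, D. Meng, and J. Wang, "Tensor compressive sensing fused low-rankness and local-smoothness," *Proc. AAAI*, 2023.

[5] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

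[6] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[7] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[8] D. Donoho, M. Gavish, and A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," *Proc. Natl. Acad. Sci. USA*, 2013.

[9] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[10] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, 2013.

[11] J.-F. Cai and W. Xu, "Guarantees of total variation minimization for signal recovery," *Inf. Inference*, 2015.

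[12] M. Genzel, G. Kutyniok, and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" *Appl. Comput. Harmon. Anal.*, 2021.

[13] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, 2014.

[14] B. Zhang, W. Xu, J.-F. Cai, and L. Lai, "Precise phase transition of total variation minimization," *Proc. ICASSP*, 2016.

[15] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, "Random sections of ellipsoids and the power of random information," *Trans. Amer. Math. Soc.*, 2021.

[16] A. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[17] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, 2018.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

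[19] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[20] D. Voiculescu, "Limit laws for random matrices and free products," *Invent. Math.*, 1991.

[21] D. Jekel, "An elementary approach to free entropy theory for convex potentials," *Anal. PDE*, 2020.

[22] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," *Proc. IEEE ISIT*, 2011.
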